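# Minimax Optimality of Non-Convex Correntropy Based Losses in High-Dimensional Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy is lost by training a regression model with a bounded, non-convex loss of correntropy type. The setting is linear regression with standard Gaussian inputs, dimension proportional to the sample size, and independent noise with a bounded density and a finite logarithmic moment. For all signal strengths outside a countable set, we prove that ridge-regularized empirical risk minimization with a suitable finite sum of shifted correntropy induced losses comes arbitrarily close to the exact asymptotic minimax risk over all estimators.

If the log-density of the noise is Lipschitz, as for Cauchy and Student noise, an explicit loss attains this risk, and that loss can be learned from the data. If such noise also has no exponential moment, all convex losses chosen independently of the responses stay a fixed amount above the minimax risk. The results include regimes in which message passing is suboptimal. They concern global minimizers and do not provide an efficient algorithm. The main tool is a Steiner-type volume inequality that requires no convexity.

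**Keywords:** correntropy, robust regression, non-convex loss, minimax risk, high-dimensional M-estimation

## 1. Introduction and Motivation

The correntropy of two random variables is $\mathcal V_\sigma(A,B)=\mathbb E\exp\{-(A-B)^2/\sigma^2\}$ (see Santamaría et al., 2006). Maximizing its empirical version between responses and predictions amounts to using the bounded loss

$$\ell_\sigma(t)=\sigma^2\big(1-e^{-t^2/\sigma^2}\big).$$

Feng et al. (2015) derived convergence rates for this scheme, known as MCCR. In their experiments with Student, Cauchy and impulsive noise, it often outperformed Huber's loss and the absolute loss. Their bounds, however, display robustness as a cost, and they set aside the question of statistical efficiency. Rates with unspecified constants cannot tell whether a non-convex loss beats every convex one, or whether some other estimator beats every loss.

We answer these questions in a model where the risk has an exact limit and the hypothesis space grows with the sample. The observations are

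$$y_i=\langle x_i,\theta^\star\rangle+\epsilon_i,\qquad x_i\sim N(0,I_d),\qquad i=1,\dots,m. \tag{1}$$

All $x_i$ and $\epsilon_i$ are independent, and the $\epsilon_i$ are copies of a variable $\epsilon$ with density $p$. Throughout, $d/m\to\kappa\in(0,\infty)$ and $\|\theta^\star\|^2\to R\in(0,\infty)$. The error $\|\theta-\theta^\star\|^2$ is the squared $\mathcal L^2$-distance between the two linear functions.

We allow the correntropy kernel to have several centers, as in Chen et al. (2022).

**Definition 1** *A multi-center correntropy loss is a finite sum $\ell(t)=\sum_k a_k\ell_\sigma(t-c_k)$ with $a_k>0$, $c_k\in\mathbb R$ and $\sigma>0$.*

Our object is the regularized empirical risk minimization (ERM) scheme

$$\hat\theta\in\arg\min_{\theta\in\mathbb R^d}\ \frac1m\sum_{i=1}^m\ell\big(y_i-\langle x_i,\theta\rangle\big)+\lambda\|\theta\|^2. \tag{2}$$

For log-concave noise, the best loss in this regime was identified by Bean et al. (2013). For heavy-tailed noise their formula gives a non-convex function, and distant local minima might then lie below the desired one. We address two questions.

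- Can the global minimizer of (2) match the best of all estimators? We show that it can, with no shape restriction on the noise.
- Is non-convexity needed for this? We show that it is for a broad class of heavy-tailed laws.

Section 2 states the results and compares them with earlier work. Section 3 develops the tools linking non-convex ERM to Bayes estimation. Section 4 proves the theorems. Section 5 interprets the scale parameter, and Section 6 concludes.

## 2. Theoretical Results on the Minimax Risk and Discussions

We measure an estimator by

$$\mathcal R_m(\hat\theta)=\sup_{\theta^\star\in\Theta_m}\mathbb E\|\hat\theta-\theta^\star\|^2,\qquad \Theta_m=\big\{\theta:\ \big|\|\theta\|^2-R\big|\le m^{-1/4}\big\}.$$

The design matrix and the response vector are $\mathbf X$ and $\mathbf y$. We use the standard facts that $\|\mathbf X\|/\sqrt m$ has bounded moments of all orders and converges in probability to $1+\sqrt\kappa$. The letter $Z$ denotes an independent standard normal variable. Minimizers are always selected measurably.

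### 2.1 Definitions and Assumptions

**Assumption 1 (Noise Assumption)** *The density $p$ is bounded and $\mathbb E\log(1+|\epsilon|)<\infty$.*

**Assumption 2 (Score Assumption)** *The density $p$ is positive and $\log p$ is Lipschitz.*

Neither symmetry nor unimodality is required. Both assumptions hold for Cauchy, Student, Laplace and non-Gaussian symmetric stable laws. They are preserved by finite mixtures and by adding independent Gaussian or bounded noise.

For $v>0$, the density of $\epsilon+\sqrt vZ$ is a normalized correntropy:

$$p_v(u)=(2\pi v)^{-1/2}\,\mathcal V_{\sqrt{2v}}(\epsilon,u).$$

Write $\mathrm h$ for differential entropy, and set

$$H(v)=\mathrm h(\epsilon+\sqrt vZ),\qquad J(v)=\int (p_v')^2/p_v\le 1/v.$$

Under the Noise Assumption, $H$ is finite on $[0,\infty)$. It is at least $-\log\sup p$ and at most the cross entropy with a Cauchy density. Its continuity is checked in Proposition 9.

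**Definition 2** *With $\chi(x)=x-1-\log x$, let*

$$\Psi_R(v)=H(v)+\frac\kappa2\chi(v/R),\qquad \mathcal I(R)=\min_{v>0}\Psi_R(v).$$

*We call $R$ regular if the minimizer is unique, and then denote it by $v_\star$.*

The function

$$\gamma\mapsto \mathcal I(1/\gamma)+\frac\kappa2\log\gamma=\min_{v>0}\Big\{H(v)+\frac\kappa2(\gamma v-1-\log v)\Big\} \tag{3}$$

is concave, and each minimizer $v$ gives a supergradient $\kappa v/2$. Hence all but countably many $R$ are regular. At a regular $R$, the envelope theorem shows that (3) has derivative $\kappa v_\star/2$ at $\gamma=1/R$. Equivalently,

$$R\,\mathcal I'(R)=\frac\kappa2\Big(1-\frac{v_\star}R\Big). \tag{4}$$

**Definition 3** *For regular $R$, let $U=-\log p_{v_\star}$ and*

$$\ell_\star(t)=\sup_{u\in\mathbb R}\Big\{U(u)-\frac{(u-t)^2}{2v_\star}\Big\},\qquad \lambda_\star=\frac{\kappa}{2R}. \tag{5}$$

### 2.2 Theoretical Results on the Minimax Risk

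The first theorem identifies $v_\star$ as the minimax risk and shows that bounded correntropy losses approach it.

**Theorem 4** *Let the Noise Assumption hold and let $R$ be regular.*

*(i) Every sequence of estimators, even one that knows $p$ and $R$, satisfies $\liminf_m\mathcal R_m\ge v_\star$.*

*(ii) For each $\eta>0$ there are a multi-center correntropy loss $\ell$ and a number $\zeta>0$, depending only on $(p,\kappa,R,\eta)$, such that any global minimizer of (2) with $\lambda=\lambda_\star$ satisfies*

$$\limsup_m\mathcal R_m(\hat\theta)\le v_\star+\eta.$$

*This remains true if an adversary replaces up to $\zeta m$ of the pairs $(x_i,y_i)$ arbitrarily.*

Under the Score Assumption, a single explicit loss is exactly optimal.

**Theorem 5** *Let the Noise and Score Assumptions hold and let $R$ be regular.*

*(i) Any global minimizer of (2) with $(\ell,\lambda)=(\ell_\star,\lambda_\star)$ satisfies $\|\hat\theta-\theta^\star\|^2\to v_\star$ in probability, and $\mathcal R_m(\hat\theta)\to v_\star$.*

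*(ii) For each $B\ge1$, there is a rule choosing $(\ell,\lambda)$ from $B$ and the data alone with the following property. The conclusions of (i) hold whenever $\log p$ is $B$-Lipschitz, $\mathbb E\log(1+|\epsilon|)\le B$, and $R\in[1/B,B]$ is regular.*

Convex losses cannot achieve this under heavy tails, whatever penalty accompanies them.

**Theorem 6** *Under the assumptions of Theorem 5, suppose that $\mathbb Ee^{a|\epsilon|}=\infty$ for all $a>0$. There is $c=c(p,\kappa,R)>0$ with the following property. Let $\hat\theta$ be, for every $\mathbf y$, the unique minimizer of*

$$\sum_{i=1}^m\ell_m\big(y_i-\langle x_i,\theta\rangle\big)+\Omega_m(\theta),$$

*where $\ell_m:\mathbb R\to\mathbb R$ is convex, $\Omega_m$ is any penalty, and neither depends on $\mathbf y$. Then $\liminf_m\mathcal R_m(\hat\theta)\ge v_\star+c$.*

The proofs are in Subsection 4.3.

### 2.3 Discussions and Comparisons

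#### 2.3.1 Correntropy and Convex Losses

Later analyses of correntropy and related losses give convergence rates up to constants (Feng and Ying, 2020; Feng, 2021; Wen et al., 2025). They cover more general hypothesis spaces than (1), but do not determine the exact risk.

For convex losses in model (1), exact risks are known (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018). The form of the loss (5) is due to Bean et al. (2013). Advani and Ganguli (2016) connected it with Bayes estimation for log-concave models, and Taheri et al. (2021) treated ridge regularization. Gribonval (2011) showed that Gaussian denoising posterior means are proximal maps of possibly non-convex functions. Our contribution is the control of the global minimizer without log-concavity.

Limitations of convexity related to Theorem 6 are known for penalties (Celentano and Montanari, 2022) and for losses in fixed dimension (O. Feng et al., 2024).

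#### 2.3.2 Non-Convex Estimation

The value $v_\star$ comes from the Bayes formula of Barbier et al. (2019). Theorem 4(i) is an extension of their result by approximation.

Vilucchio et al. (2025) analyze non-convex ERM by matching Gordon's lower bound with message passing, under replica-symmetry and stability conditions. Liu et al. (2026) also study precise asymptotics of non-convex M-estimators, including the Cauchy loss. Our theorems impose no condition on the landscape of (2). They also apply when Bayes-optimal message passing stops far above $v_\star$, as in the example of Section 5.

With the loss $\ell_\star$, the objective (2) is a Thouless–Anderson–Palmer free energy whose variance parameter is held fixed. In related models, Celentano et al. (2023) obtain Bayes-optimal local minimizers, and Fan et al. (2021) obtain global results at high signal strength. To our knowledge, minimax optimality of the global minimizer for general noise was not previously known.

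## 3. Connections between Non-Convex ERM and Bayes Estimation

The minimal empirical risk, viewed as a function of $\mathbf y$, defines a probability density after exponentiation and normalization. Its expectation can therefore be bounded below using the entropy of $\mathbf y$. This section bounds the normalizing constant and evaluates the entropy.

We write

$$M_bf(y)=\inf_z\Big\{f(y-z)+\frac{\|z\|^2}{2b}\Big\},\qquad M_0f=f,$$

for the Moreau envelope.

### 3.1 A Volume Lemma

The integral below is a penalized version of the normalizing constant of Shtarkov (1987). Mourtada (2023) relates such integrals to intrinsic volumes. The lemma plays the role of the Steiner and Kubota formulas of convex geometry, but it holds without convexity.

**Lemma 7** *Let $f:\mathbb R^m\to\mathbb R$ be Lipschitz with $\int e^{-f}<\infty$. For all $m,d\ge1$ and $s,b>0$,*

$$\mathbb E\int_{\mathbb R^m}\exp\Big(-\min_{\theta\in\mathbb R^d}\Big\{f(y-\mathbf X\theta)+\frac{\|\theta\|^2}{2s}\Big\}\Big)dy\ \le\ \Big(d!\,e^{b/s}(s/b)^d\Big)^{1/2}\int_{\mathbb R^m}e^{-M_bf}.$$

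**Proof** Let $L$ be the Lipschitz constant of $f$. The hypotheses imply that $f$ is bounded below. With $\mathbf X_j$ denoting the first $j$ columns of $\mathbf X$, define

$$f_{j,b}(y)=\min_{\theta\in\mathbb R^j}\Big\{M_bf(y-\mathbf X_j\theta)+\frac{\|\theta\|^2}{2s}\Big\},\qquad W_j(b)=\mathbb E\int e^{-f_{j,b}}.$$

Each $f_{j,b}$ is $L$-Lipschitz and equals $M_bf_{j,0}$. Also $W_0(b)\le e^{bL^2/2}\int e^{-f}<\infty$. We must compare $W_d(0)$ with $W_0(b)$.

First we add one column. Put $g=f_{j,b}$, let $a\sim N(0,I_m)$ be column $j+1$, and set

$$\Phi_y(t)=\exp\{-g(y-ta)-t^2/(2s)\}.$$

This function is locally Lipschitz and vanishes at $\pm\infty$, so

$$e^{-f_{j+1,b}(y)}=\max_t\Phi_y(t)\le\frac12\int|\Phi_y'(t)|\,dt.$$

Integrating over $y$ and translating gives

$$\int e^{-f_{j+1,b}}\le\frac12\iint\big|\langle a,\nabla g(y)\rangle-t/s\big|\,e^{-g(y)}e^{-t^2/(2s)}\,dt\,dy.$$

The column $a$ is independent of $g$. If $t\sim N(0,s)$, then $\langle a,\nabla g(y)\rangle-t/s$ is centered normal with variance $\|\nabla g(y)\|^2+1/s$. Consequently,

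$$W_{j+1}(b)\le\mathbb E\int\sqrt{1+s\|\nabla f_{j,b}\|^2}\;e^{-f_{j,b}}. \tag{6}$$

In particular, every $W_j(b)$ is finite.

Next we vary $b$. By the Hopf–Lax theorem for Lipschitz initial data (Evans, 2010, Section 3.3), $f_{j,b}(y)$ is Lipschitz in $(y,b)$ and satisfies $\partial_bf_{j,b}=-\frac12\|\nabla f_{j,b}\|^2$ almost everywhere. Tonelli's theorem shows that $W_j$ is nondecreasing and locally absolutely continuous, with

$$2W_j'(b)=\mathbb E\int\|\nabla f_{j,b}\|^2e^{-f_{j,b}}\quad\text{for almost every }b.$$

The Cauchy–Schwarz inequality in (6) now yields

$$W_{j+1}^2\le W_j^2+s\,(W_j^2)'.$$

Thus $A_j(b)=e^{b/s}W_j(b)^2$ satisfies $sA_j'\ge A_{j+1}$. Since $A_j(0)\ge0$ and $A_d(b)\ge W_d(0)^2$, integrating $d$ times gives

$$A_0(b)\ge W_d(0)^2\,\frac{(b/s)^d}{d!}.$$

This is the asserted inequality. ■

### 3.2 Bayes Estimation under Heavy-Tailed Noise

By the *Gaussian prior* we mean $\theta^\star\sim N(0,RI_d/d)$. We use the following published result.

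**Lemma 8 (Barbier et al., 2019, Theorems 1 and 2)** *Suppose that $\epsilon$ is the sum of a bounded variable and an independent nondegenerate Gaussian variable. Under the Gaussian prior,*

$$m^{-1}\mathrm h(\mathbf y\mid\mathbf X)\to\mathcal I(R).$$

*If $R$ is regular and $\theta^1,\theta^2$ are independent posterior draws, then $|\langle\theta^1,\theta^2\rangle|\to R-v_\star$ in probability.*

For this prior and channel, their expression for the limit of $-d^{-1}\mathrm h(\mathbf y\mid\mathbf X)$ is

$$\sup_{0\le q\le R}\ \inf_{r\ge0}\Big\{\tfrac12\big(Rr-\log(1+Rr)\big)-\kappa^{-1}H(R-q)-\tfrac12rq\Big\}.$$

Minimizing over $r$ and setting $v=R-q$ gives the form above.

For regular $R$, define

$$T=u-v_\star U'(u),\qquad\text{where }u=\epsilon+\sqrt{v_\star}Z.$$

This is the posterior mean of $\epsilon$ given $u$. The *shell prior* is the Gaussian prior conditioned on $\Theta_m$, and $\tilde\theta$ denotes its posterior mean.

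**Proposition 9** *Let the Noise Assumption hold.*

*(a) $H$ is continuous on $[0,\infty)$ and $H'=J/2$ on $(0,\infty)$. For every $R>0$, under the Gaussian prior, $m^{-1}\mathrm h(\mathbf y\mid\mathbf X)\to\mathcal I(R)$.*

*(b) If $R$ is regular, then under the shell prior*

$$\mathbb E\|\tilde\theta-\theta^\star\|^2\to v_\star,\qquad \big(\epsilon_1,\langle x_1,\tilde\theta-\theta^\star\rangle\big)\Rightarrow(\epsilon,\epsilon-T).$$

*The second coordinate is bounded in $L^2$.*

**Proof** *Step 1: approximating the noise.* If $q$ is the Cauchy density, then

$$H(v)=-\mathbb E\log q(\epsilon+\sqrt vZ)-\mathrm{KL}(p_v\|q).$$

The first term is continuous in $v$, relative entropy is lower semicontinuous, and $H(v)\ge H(0)$. Hence $H$ is continuous at $0$.

For $n\ge1$, choose $\Delta_n\in(0,1/n)$ and an independent standard normal $Z'$, and set

$$N=\lfloor\epsilon\rfloor\,\mathbf 1\{|\lfloor\epsilon\rfloor|>n\},\qquad \epsilon^{(n)}=\epsilon-N+\sqrt{\Delta_n}Z'.$$

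Lemma 8 applies to $\epsilon^{(n)}$, and we mark the associated objects by $n$. The logarithmic moment gives $\lfloor\epsilon\rfloor$ a finite Shannon entropy. Therefore

$$\delta_n:=\mathrm{Ent}(N)+H(\Delta_n)-H(0)\to0.$$

Adding the variables $\sqrt{\Delta_n}Z_i'$ raises $\mathrm h(\mathbf y\mid\mathbf X)$ by their conditional mutual information with the perturbed responses. By data processing, this is at most $m(H(\Delta_n)-H(0))$. Subtracting the discrete variables $N_i$ changes the entropy by at most $m\,\mathrm{Ent}(N)$. The same reasoning applies to the scalar channel, so

$$\big|\mathrm h(\mathbf y^{(n)}\mid\mathbf X)-\mathrm h(\mathbf y\mid\mathbf X)\big|\le m\delta_n,\qquad \sup_{v\ge0}|H_n(v)-H(v)|\le\delta_n. \tag{7}$$

This proves the entropy limit in (a).

If $v_n\to v>0$, the densities of $\epsilon^{(n)}+\sqrt{v_n}Z$ and their derivatives converge locally uniformly to $p_v$ and $p_v'$. Their scores, evaluated at $\epsilon^{(n)}+\sqrt{v_n}Z$, thus converge almost surely. These scores are conditional expectations of $-Z/\sqrt{v_n}$, so they are bounded in $L^4$ and converge in $L^2$. Hence $J_n\to J$, and the same argument shows that $J$ is continuous. De Bruijn's identity $H_n'=J_n/2$ passes to the limit in integrated form, which completes (a).

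From now on $R$ is regular. We choose $\Delta_n$ so that $R$ is also regular for $\epsilon^{(n)}$. This is possible because $\mathcal I_n(R)$ is concave as a function of $\Delta_n$, and each minimizer $v$ supplies the supergradient

$$J_n(v)/2=\frac\kappa2(1/v-1/R).$$

Uniqueness therefore fails for at most countably many $\Delta_n$. By (7), the minimizers $v_n$ converge to $v_\star$.

*Step 2: Bayes risks.* Let $O$ be one of the observations $\mathbf y$, $\mathbf y^{(n)}$ or $O^+=(\mathbf y,(N_i),(Z_i'))$. Let $e_O(\gamma)$ be its Bayes risk, given also $\mathbf X$, under the prior $N(0,I_d/(\gamma d))$.

Observing $\sqrt{td}\,\theta^\star$ in independent standard Gaussian noise changes this prior into a translate of the prior with parameter $\gamma+t$. The translation can be subtracted from the responses. Hence $e_O$ is nonincreasing.

The derivative of mutual information in the signal-to-noise ratio of a Gaussian channel is half the Bayes risk (Guo et al., 2005). Applied to the additional observation, this shows that

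$$\gamma\mapsto\frac1mI(\theta^\star;O\mid\mathbf X)+\frac d{2m}\log\gamma \tag{8}$$

is concave with derivative $\frac d{2m}e_O(\gamma)$.

For $O=\mathbf y$, the function (8) converges to (3) minus $H(0)$. Derivatives of concave functions converge wherever the limit is differentiable, so $e_{\mathbf y}(1/R)\to v_\star$. Likewise $e_{\mathbf y^{(n)}}(1/R)\to v_n$.

For $O^+$, the function (8) is within $\delta_n$ of the one for $\mathbf y$. Bounding its derivative below by a right difference quotient gives

$$\liminf_n\liminf_m e_{O^+}(1/R)\ge v_\star.$$

Let $\bar\theta$ and $\bar\theta^{(n)}$ be the Gaussian-prior posterior means given $\mathbf y$ and $\mathbf y^{(n)}$. Both observations are functions of $O^+$. By Pythagoras' identity, both means are close to the posterior mean given $O^+$, and so

$$\lim_n\limsup_m\mathbb E\|\bar\theta-\bar\theta^{(n)}\|^2=0. \tag{9}$$

*Step 3: leaving out one observation.* Fix $n$ and use the noise $\epsilon^{(n)}$, whose density we call $p^{(n)}$. Let $\theta^1,\theta^2$ be independent draws from the posterior given observations $2,\dots,m$, and let $\mu$ be its mean.

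By Step 2, $\mathbb E\langle\theta^1,\theta^2\rangle\to R-v_n$. Combined with Lemma 8 and boundedness in $L^2$, this gives $\langle\theta^1,\theta^2\rangle\to R-v_n$ in $L^1$. Taking conditional expectations gives the same limit for $\langle\theta^1,\mu\rangle$ and $\|\mu\|^2$. Since $\|\theta^1\|^2\to R$, we obtain, in probability,

$$\|\theta^1-\mu\|^2\to v_n,\qquad\langle\theta^1-\mu,\theta^2-\mu\rangle\to0.$$

Let $\nu_m$ be the law of $\langle x_1,\theta^1-\mu\rangle$ under this posterior, with $x_1$ held fixed. Because $x_1$ is an independent Gaussian vector, the projections of the two centered draws are asymptotically independent $N(0,v_n)$ variables. Computing two moments of $\int g\,d\nu_m$ for bounded continuous $g$ shows that $\nu_m\Rightarrow N(0,v_n)$ in probability.

Similarly, $u_m=y_1^{(n)}-\langle x_1,\mu\rangle$ converges in law to $\epsilon^{(n)}+\sqrt{v_n}Z$, jointly with the noise variables of the first observation. Bayes' formula gives

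$$y_1^{(n)}-\langle x_1,\bar\theta^{(n)}\rangle=\frac{\int(u_m-z)\,p^{(n)}(u_m-z)\,\nu_m(dz)}{\int p^{(n)}(u_m-z)\,\nu_m(dz)}.$$

The density $p^{(n)}$ is positive, and both $p^{(n)}(t)$ and $tp^{(n)}(t)$ are bounded and uniformly continuous. By the continuous mapping theorem, jointly with $\epsilon_1$,

$$\langle x_1,\bar\theta^{(n)}-\theta^\star\rangle\Rightarrow v_nU_n'\big(\epsilon^{(n)}+\sqrt{v_n}Z\big)-\sqrt{v_n}Z.$$

By Step 1, the right side tends to $\epsilon-T$ as $n\to\infty$. Exchangeability gives

$$\mathbb E|\langle x_1,\bar\theta-\bar\theta^{(n)}\rangle|\le\mathbb E\big[m^{-1/2}\|\mathbf X\|\,\|\bar\theta-\bar\theta^{(n)}\|\big]. \tag{10}$$

Together with (9), this proves the distributional limit in (b) for $\bar\theta$ under the Gaussian prior.

*Step 4: the shell prior.* The Gaussian prior gives $\Theta_m$ probability tending to one, and $\|\tilde\theta\|^2\le R+1$. Thus the Gaussian-prior risk of $\tilde\theta$ is at most its shell-prior risk plus $o(1)$. Conversely, the shell-prior risk of $\bar\theta$ is at most $v_\star+o(1)$.

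The shell-prior Bayes risk therefore tends to $v_\star$, and Pythagoras' identity gives $\mathbb E\|\tilde\theta-\bar\theta\|^2\to0$ under the shell prior. The distributional limit transfers as in (10). Finally, exchangeability bounds $\mathbb E\langle x_1,\tilde\theta-\theta^\star\rangle^2$ by $4(R+1)\mathbb E\|\mathbf X\|^2/m$. ■

## 4. Deriving the Risk of the Global Minimizer

In this section the Noise Assumption holds and $R$ is regular. We call a loss *admissible* if it is Lipschitz, $\int e^{-\ell}<\infty$, and $\mathbb E\ell(\epsilon)<\infty$. Such a loss is bounded below and tends to infinity at $\pm\infty$. We write $F_\ell$ for the objective (2) with $\lambda=\lambda_\star$.

We need two properties of $\ell_\star$. Directly from (5),

$$M_{v_\star}\ell_\star\ge U. \tag{11}$$

Also $U''\le1/v_\star$, because $u^2/(2v_\star)-U(u)$ is a log-Laplace transform. The maximization in (5) is therefore concave, and

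$$\ell_\star\big(u-v_\star U'(u)\big)=U(u)-\frac{v_\star}2U'(u)^2.$$

Since $\Psi_R'(v_\star)=0$, the number $v_\star$ solves

$$J(v)=\kappa(1/v-1/R). \tag{12}$$

It follows that

$$\mathbb E\ell_\star(T)=H(v_\star)-\frac{v_\star}2J(v_\star)=H(v_\star)-\lambda_\star(R-v_\star). \tag{13}$$

### 4.1 Estimates of the Minimal Empirical Risk

For an admissible loss with Lipschitz constant $L$, define

$$G(\lambda,\xi)=\min_{w\in\mathbb R^d}\Big\{\frac1m\sum_{i=1}^m\ell\big(\epsilon_i-\langle x_i,w\rangle\big)+\lambda\|w+\xi\|^2\Big\}.$$

This is the minimum in (2) when the true parameter is $\xi$. Comparison with $\theta=0$ shows that every minimizer of (2) obeys

$$\|\hat\theta\|\le\frac{L\|\mathbf X\|}{\lambda\sqrt m}. \tag{14}$$

**Lemma 10** *The expectation $\mathbb EG(\lambda,\xi)$ is an $L$-Lipschitz function of $\|\xi\|$. For fixed $\lambda>0$ and any bounded deterministic sequence $\xi$, we have $G(\lambda,\xi)-\mathbb EG(\lambda,\xi)\to0$ in probability.*

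**Proof** The first claim follows from rotation invariance and

$$|G(\lambda,\xi)-G(\lambda,\xi')|\le\frac Lm\sum_i|\langle x_i,\xi-\xi'\rangle|.$$

For the second, let $\tilde G=G-\frac1m\sum_i\ell(\epsilon_i)$ and let $w$ attain the minimum. Replacing $(x_i,\epsilon_i)$ by an independent copy $(x_i',\epsilon_i')$ raises $\tilde G$ by at most $\frac Lm(|\langle x_i,w\rangle|+|\langle x_i',w\rangle|)$. The Efron–Stein inequality and (14) give

$$\operatorname{Var}\tilde G\le\frac{2L^2}{m^2}\,\mathbb E\big[(\|\mathbf X\|^2+m)\|w\|^2\big]=O(1/m).$$

The law of large numbers handles the subtracted average. ■

**Proposition 11** *Let $\ell$ be admissible and put $\Lambda(\ell)=\log\int e^{-M_{v_\star}\ell}$.*

*(a) For all $\lambda,R'>0$ and every deterministic sequence with $\|\xi\|^2\to R'$,*

$$G(\lambda,\xi)\ge\mathcal I(R')-\frac\kappa2\chi\Big(\frac{2\lambda v_\star}\kappa\Big)-\Lambda(\ell)-o_P(1).$$

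*(b) For every deterministic sequence with $\|\theta^\star\|^2\to R$,*

$$\min F_\ell\le H(v_\star)+\mathbb E\ell(T)-\mathbb E\ell_\star(T)+o_P(1).$$

**Proof** By Lemma 10, it suffices to bound expectations. The same lemma allows us to average over a prior whose norm converges in $L^1$ to the prescribed value.

For (a), draw $\xi$ from the Gaussian prior with parameter $R'$. Regard $G$ as a function of $(\mathbf X,\mathbf y)$ and let $S(\mathbf X)=\int e^{-mG}\,d\mathbf y$. Then $e^{-mG}/S(\mathbf X)$ is a probability density in $\mathbf y$. Nonnegativity of relative entropy and Jensen's inequality give

$$\mathrm h(\mathbf y\mid\mathbf X)\le m\,\mathbb EG+\log\mathbb ES(\mathbf X).$$

Apply Lemma 7 with $f(y)=\sum_i\ell(y_i)$, $s=1/(2m\lambda)$ and $b=v_\star$. By Stirling's formula,

$$\frac1m\log\mathbb ES(\mathbf X)\le\Lambda(\ell)+\frac\kappa2\chi\Big(\frac{2\lambda v_\star}\kappa\Big)+o(1).$$

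Proposition 9(a) now proves (a).

For (b), use the shell prior and evaluate the objective at $\tilde\theta$:

$$\mathbb E\min F_\ell\le\mathbb E\ell\big(\epsilon_1-\langle x_1,\tilde\theta-\theta^\star\rangle\big)+\lambda_\star\mathbb E\|\tilde\theta\|^2.$$

The function $(e,z)\mapsto\ell(e-z)-\ell(e)$ is continuous and bounded by $L|z|$. Proposition 9(b) therefore shows that the first term tends to $\mathbb E\ell(T)$. The second tends to $\lambda_\star(R-v_\star)$ by Pythagoras' identity. Equation (13) completes the proof. ■

### 4.2 Locating All Approximate Minimizers

At the true parameters, the two bounds in Proposition 11 differ by

$$\mathcal D(\ell)=\mathbb E\ell(T)-\mathbb E\ell_\star(T)+\Lambda(\ell).$$

When this one-dimensional quantity is small, every approximate minimizer has nearly optimal error.

**Proposition 12** *For each $\eta>0$ there is $\delta=\delta(p,\kappa,R,\eta)\in(0,1)$ such that the following holds. Let $\ell$ be admissible with $\mathcal D(\ell)\le\delta$, and let $\|\theta^\star\|^2\to R$. With probability tending to one, every $\theta$ with $F_\ell(\theta)\le\min F_\ell+\delta$ satisfies*

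$$\big|\|\theta-\theta^\star\|^2-v_\star\big|\le\eta.$$

**Proof** For $|t|<1$ and $w=\theta-\theta^\star$,

$$(1-t)\Big\|w+\frac{\theta^\star}{1-t}\Big\|^2=\|\theta\|^2-t\|w\|^2+\frac t{1-t}\|\theta^\star\|^2.$$

Apply Proposition 11(a) with $\lambda=(1-t)\lambda_\star$ and $\xi=\theta^\star/(1-t)$. Simultaneously for all $\theta$,

$$F_\ell(\theta)-t\lambda_\star\|w\|^2\ge\beta(t)-\Lambda(\ell)-o_P(1),$$

where

$$\beta(t)=\mathcal I\Big(\frac R{(1-t)^2}\Big)-\frac\kappa2\chi\Big(\frac{(1-t)v_\star}R\Big)-\frac\kappa2\,\frac t{1-t}.$$

We have $\beta(0)=H(v_\star)$. By (4),

$$\beta'(0)=\frac\kappa2\Big[2\Big(1-\frac{v_\star}R\Big)+\Big(\frac{v_\star}R-1\Big)-1\Big]=-\lambda_\star v_\star.$$

Subtracting the bound of Proposition 11(b) gives

$$t\lambda_\star\big(\|w\|^2-v_\star\big)\le F_\ell(\theta)-\min F_\ell+\mathcal D(\ell)+r(t)+o_P(1), \tag{15}$$

where $r(t)=|\beta(t)-\beta(0)-t\beta'(0)|=o(|t|)$ does not depend on $\ell$.

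Choose $t>0$ so small that $\delta:=t\lambda_\star\eta/4<1$ and $r(\pm t)\le\delta$. Using (15) with $t$ and $-t$ gives $|\|w\|^2-v_\star|\le3\eta/4+o_P(1)$, uniformly over the stated approximate minimizers. ■

### 4.3 Proofs

For upper bounds on $\mathcal R_m$, it is enough to treat an arbitrary deterministic sequence $\theta^\star\in\Theta_m$.

#### 4.3.1 Proof of Theorem 4

**Proof** Part (i) follows from Proposition 9(b), since maximal risk dominates Bayes risk.

For (ii), take $\delta$ from Proposition 12. We first construct an admissible loss. For $n\ge2$, let

$$\ell_n(t)=\min\Big\{\inf_s\{\ell_\star(s)+n|t-s|\},\ \ n+2\log(1+|t|)\Big\}.$$

This function is $n$-Lipschitz, $\ell_n\le\ell_\star$, and $\mathbb E\ell_n(\epsilon)<\infty$. Infimal convolutions commute, so (11) yields

$$e^{-M_{v_\star}\ell_n(u)}\le\sup_s p_{v_\star}(s)e^{-n|u-s|}+e^{2v_\star-n}(1+|u|)^{-2}.$$

Let $\varphi$ be the $N(0,v_\star)$ density. Since $p_{v_\star}$ is a mixture of translates of $\varphi$, the integral of the first term is at most

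$$\int\sup_s\varphi(s)e^{-n|u-s|}\,du.$$

This tends to one by dominated convergence. We can thus fix $n$ such that $\ell_n$ is admissible and $\mathcal D(\ell_n)\le\delta$.

For $K>0$, the function $(K-\ell_n)_+$ is continuous, nonnegative and compactly supported. Convolving it with a narrow Gaussian and taking Riemann sums approximates it uniformly by a positive combination of Gaussian kernels of one width. Hence some multi-center correntropy loss $\ell$ is uniformly within $\delta/8$ of $\min(\ell_n,K)$, up to an additive constant.

Set $\zeta=\delta/(8\sup\ell)$. Replacing up to $\zeta m$ observations changes $F_\ell$ uniformly by at most $\delta/8$. Thus, on the uncorrupted sample,

$$F_{\min(\ell_n,K)}(\hat\theta)\le\min F_{\min(\ell_n,K)}+\delta/2\le\min F_{\ell_n}+\delta/2. \tag{16}$$

It remains to choose $K$. Comparing with $\theta=0$ in the first inequality of (16) gives

$$\lambda_\star\|\hat\theta\|^2\le n\|\mathbf X\|\|\hat\theta\|/\sqrt m+1.$$

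Put $z_i=\langle x_i,\hat\theta-\theta^\star\rangle$. With probability tending to one, $\frac1m\sum_i(1+|z_i|)^2\le C$ for a constant $C$ independent of $K$. Moreover,

$$\big(\ell_n(\epsilon_i-z_i)-K\big)_+\le\big(n+2\log(1+|\epsilon_i|)-K/2\big)_++e^{-K/2}(1+|z_i|)^2.$$

For a sufficiently large fixed $K$, the average of the right side is at most $\delta/2$ with probability tending to one. By (16), $\hat\theta$ is then a $\delta$-minimizer of $F_{\ell_n}$, and Proposition 12 applies.

Finally, $\lambda_\star\|\hat\theta\|^2\le\sup\ell$ always holds. The bound in probability therefore gives the bound in expectation. ■

#### 4.3.2 Proof of Theorem 5

**Proof** (i) If $\log p$ is $L$-Lipschitz, then so are $U$ and $\ell_\star$, and

$$U\le\ell_\star\le U+v_\star L^2/2.$$

Thus $\ell_\star$ is admissible, and (11) gives $\mathcal D(\ell_\star)\le0$. Proposition 12 applies for every $\eta>0$. The bound (14) supplies uniform integrability.

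(ii) Let $\mathcal P_B$ be the class of noise laws satisfying the two stated bounds. It is weakly compact: its laws are tight, their densities are uniformly bounded and equicontinuous, and both bounds pass to limits.

With $g=\arctan$, let $\hat R$ be the projection onto $[1/B,B]$ of

$$\frac{\frac1{m(m-1)}\sum_{i\ne j}g(y_i)g(y_j)\langle x_i,x_j\rangle}{\big(\frac1m\sum_ig'(y_i)\big)^2}.$$

Gaussian integration by parts gives $\mathbb E[g(y_1)x_1]=\theta^\star\mathbb Eg'(y_1)$. The numerator has variance $O(1/m+d/m^2)$, so $\hat R\to R$ in probability.

Choose $\hat P\in\mathcal P_B$ to minimize the Kolmogorov distance between $\hat P*N(0,\hat R)$ and the empirical law of the responses. Gaussian convolution is continuous and injective. Compactness therefore implies that $\hat P$ converges weakly in probability to the true noise law.

Now form $\hat v$, $\hat\ell$ and $\hat\lambda$ from Definitions 2 and 3 using $(\hat P,\hat R,d/m)$, taking any minimizer $\hat v$.

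On $\mathcal P_B$, all smoothed scores are bounded by $B$. Weak convergence thus gives convergence of $J(v)$, and locally uniform convergence of $H(v)-H(0)=\frac12\int_0^vJ$. The term $\chi$ confines the minimizers to a compact subset of $(0,\infty)$. Regularity of $R$ gives $\hat v\to v_\star$ in probability.

The supremum in (5), at variance $v$, can be restricted to $|u-t|\le2Bv$. Hence $D=\hat\ell-\ell_\star$ tends to zero locally uniformly in probability. It is also $2B$-Lipschitz. For every $K>0$,

$$\begin{aligned}\frac1m\sum_i\big|D(y_i-\langle x_i,\theta\rangle)-D(y_i)\big|\le{}&2\sup_{|t|\le2K}|D(t)|+\frac{2B}K\frac{\|\mathbf X\theta\|^2}m\\&+2B\frac{\|\mathbf X\theta\|}{\sqrt m}\Big(\frac{\#\{i:|y_i|>K\}}m\Big)^{1/2}.\end{aligned}$$

Let $m\to\infty$ and then $K\to\infty$, and use $\hat\lambda\to\lambda_\star$. Up to an additive constant, the learned objective and $F_{\ell_\star}$ differ by $o_P(1)$ uniformly on bounded sets.

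By (14), the learned minimizer is consequently an $o_P(1)$-minimizer of $F_{\ell_\star}$. Proposition 12 and (14) finish the proof as in (i). ■

#### 4.3.3 Proof of Theorem 6

**Proof** We first show that each fitted value $\langle x_i,\hat\theta\rangle$ is nondecreasing in $y_i$. Suppose that responses $y_i<y_i'$, with all other data equal, give fitted values $z>z'$. By convexity,

$$\ell_m(y_i-z')+\ell_m(y_i'-z)\le\ell_m(y_i-z)+\ell_m(y_i'-z').$$

Swapping the two minimizers would then not increase the sum of the two objectives, contrary to uniqueness.

The Bayes estimator does not have this monotonicity. Put $\bar U(e)=\mathbb EU(e+\sqrt{v_\star}Z)$, so that

$$\mathbb E[\epsilon-T\mid\epsilon=e]=v_\star\bar U'(e).$$

The function $\bar U$ tends to infinity at $\pm\infty$. If it were convex, it would grow at least linearly. Since $U$ is Lipschitz, $U-\bar U$ is bounded, so $p_{v_\star}$ would have exponential tails. This would give $\epsilon$ an exponential moment, which is excluded.

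Therefore there are bounded intervals $A$ and $A'$, with $A$ to the left of $A'$, such that $\inf_A\bar U'>\sup_{A'}\bar U'$. Both have positive probability. Define

$$g=\frac{\mathbf 1_A}{\mathbb P(\epsilon\in A)}-\frac{\mathbf 1_{A'}}{\mathbb P(\epsilon\in A')},\qquad c_0=\mathbb E[g(\epsilon)(\epsilon-T)]>0.$$

Work under the shell prior. We may assume that $\hat\theta$ has finite risk. Conditioning on everything except $\epsilon_i$, monotonicity gives

$$\mathbb E\big[g(\epsilon_i)\langle x_i,\hat\theta-\theta^\star\rangle\big]\le0.$$

For $\tilde\theta$, the same expectation tends to $c_0$ by Proposition 9(b). Averaging over $i$, we find

$$c_0-o(1)\le\frac1m\sum_i\mathbb E\big[g(\epsilon_i)\langle x_i,\tilde\theta-\hat\theta\rangle\big]\le\|g\|_\infty\Big(\frac{\mathbb E\|\mathbf X\|^2}m\,\mathbb E\|\tilde\theta-\hat\theta\|^2\Big)^{1/2}.$$

Pythagoras' identity now proves the theorem with

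$$c=\frac{c_0^2}{\|g\|_\infty^2(1+\sqrt\kappa)^2}.\qquad■$$

## 5. The Role of the Scale Parameter

The loss $\ell_\star$ is built from the correntropy of the noise at the scale

$$\sigma_\star^2=2v_\star.$$

Thus the squared scale is twice the minimax risk. The width in Theorem 4 plays a different role, since it only serves to approximate a loss by Gaussian kernels.

For Gaussian noise, $\ell_\star$ is quadratic and (2) is ridge regression. In general, (12) and the monotonicity of $J$ give $v_\star\le\kappa/J(R)$. Under the Score Assumption, $\ell_\star$ therefore tends uniformly to the likelihood loss $-\log p$ as $\kappa\to0$. By contrast, the general bounds of Feng et al. (2015) need a growing scale, because they target the conditional mean under noise that may vary with the input.

The scale must come from the global minimum of $\Psi_R$, since other solutions of (12) can be far away. For an example, take $\kappa=0.8$, $R\in[9,10]$ and $\epsilon=S+sC$, where $S$ is a uniform sign and $C$ is an independent standard Cauchy variable. Both assumptions hold. As $s\to0$,

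$$\Psi_R(s^2)\le0.2\log s+O(1),\qquad \Psi_R(v)\ge\tfrac12\log(2\pi ev).$$

Hence every minimizer is $O(s^{2/5})$. On the other hand, convolution decreases Fisher information, so

$$J(1)\le1-\mathbb E\operatorname{Var}(S\mid S+Z)\le1-2\,\mathbb P(Z>1)<0.69<\kappa(1-1/R).$$

Since $J(R)>0$, equation (12) also has a solution in $(1,R)$.

The state evolution of Bayes-optimal message passing is the increasing map $v\mapsto(1/R+J(v)/\kappa)^{-1}$, started at $v=R$ (see Barbier et al., 2019). In this example it never falls below $1$. For regular $R$, the global minimizer in Theorem 5 nevertheless has limiting risk $O(s^{2/5})$.

## 6. Concluding Remarks

In model (1), under the Noise Assumption and at regular signal strengths, multi-center correntropy regression comes arbitrarily close to the minimax risk while tolerating a small positive fraction of arbitrary outliers. Under the Score Assumption, an explicit and learnable loss attains that risk exactly. If the noise also has no exponential moment, convex losses fixed independently of the responses cannot do so.

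We do not claim that the single-center loss $\ell_\sigma$ is optimal, or that (2) can always be solved efficiently. The proofs use Gaussian inputs and a positive ridge parameter. Unregularized estimation, the exceptional signal strengths and general kernel features are not covered.
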